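# The price of robustness in branched transport under small independent damages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Eulerian model of robust optimal transport of De Masi, Marchese and Massaccesi when the damage is a union of cubes of size $\varepsilon$ that fail independently with probability $p$. The cost $\phi$ is continuous, concave and strictly increasing, with $\phi(0)=0$ and $\phi'(0)=+\infty$. Source and target are finite measures, and the convex hull of their supports lies in the interior of the domain.

If $p^{j+1}\ll\varepsilon\ll p^j$ for an integer $j\ge0$, we prove that the minima and, up to subsequences, the minimizers converge to those of an undamaged problem with cost $\min_{k>j}k\,\phi(\theta/(k-j))$. For power costs with a unique optimal $k$, each limit branch is resolved, in the sense of measures, into $k$ strands of equal capacity. If $j\geq1$ and the limit minimum is negative, almost optimal networks have many more than $(p/\varepsilon)^{1+1/j}$ loops. This bound is sharp for finitely many sources and targets.

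For power costs, one source and one target, we also find the sharp asymptotics when $p\to0$ more slowly than every power of $\varepsilon$. Finally, for unbounded costs and separated supports, the Lagrangian model transports nothing once $p/\varepsilon$ is large.

## 1. Introduction and main results

In robust optimal transport, introduced in [DMM], a network is built before a random damage occurs, and it is rewarded for the mass that it can still carry afterwards. That paper proves that optimal networks exist and observes that they should contain cycles. Here we ask how much this redundancy costs, and what shape it takes, when the damage consists of many small, unrelated accidents.

One might expect small accidents to be bypassed almost for free, or their price to vary continuously with their frequency. Instead, the price is a staircase. Its level is the largest number of accidents that are likely to occur together in some cross-section of a branch.

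The data of the problem are the following.

- A compact set $X\subset\mathbb R^n$, $n\ge2$, and a finite signed measure $\nu=\nu^+-\nu^-\neq0$. The convex hull $K$ of $\operatorname{supp}\nu$ is contained in the interior of $X$.
- A continuous pay-off function $h\colon X\to[0,+\infty)$.
- An *admissible* cost, that is, a continuous, concave, strictly increasing $\phi\colon[0,+\infty)\to[0,+\infty)$ with $\phi(0)=0$ and $\phi'(0)=+\infty$.
- A scale $\varepsilon>0$ and a probability $p=p(\varepsilon)\in(0,1)$. The *cells* are the open cubes $z+(-\varepsilon,\varepsilon)^n$, $z\in\varepsilon\mathbb Z^n$, that meet $X$. They overlap and cover $X$. Each cell *fails* independently with probability $p$, and $S_\omega$ is the union of the failed cells in the configuration $\omega$.

The number of failures along a segment of unit length is of order
$$\lambda:=p/\varepsilon .$$
All limits are taken along a sequence $\varepsilon\to0$.

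### 1.1. The effective cost

A *competitor* consists of a finite rectifiable measure $\mu=\theta\mathcal H^1\llcorner E$ on $X$, the *network*, and of rectifiable $1$-currents $T_\omega$, the *recovery plans*, such that
$$\|T_\omega\|\le\mu,\qquad \operatorname{supp}T_\omega\subseteq X\setminus S_\omega, \tag{1.1}$$
and $\partial T_\omega\preceq\nu$ for every $\omega$. Its energy is
$$\mathcal E_\varepsilon(\mu,\{T_\omega\}):=\mathbb M^\phi(\mu)-\mathbf E\int h\,d|\partial T_\omega|,$$
where $\mathbf E$ is the expectation; see Section 2 for the other notations. There are finitely many configurations, so a minimizer exists by [DMM, Theorem 1.1].

Set $\beta:=|\nu|(X)/2$. A sequence of competitors $(\mu_\varepsilon,\{T^\varepsilon_\omega\})$, with $\mu_\varepsilon=\theta_\varepsilon\mathcal H^1\llcorner E_\varepsilon$, is *almost optimal* if its energy is $\min\mathcal E_\varepsilon+o(1)$ and $\theta_\varepsilon\le\beta$. The last condition is a normalization, which minimizers satisfy automatically.

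For an integer $j\ge0$ we define
$$\phi_j(t):=\min_{k\in\mathbb N,\ k>j}\ k\,\phi\Big(\frac t{k-j}\Big),\qquad \mathcal F_j(T):=\mathbb M^{\phi_j}(T)-\int h\,d|\partial T|. \tag{1.2}$$
The functional $\mathcal F_j$ is defined on rectifiable $1$-currents in $X$ with $\partial T\preceq\nu$. It describes branched transport with a pay-off and without damages.

**Theorem 1.1.** *Given $X,\nu,h,\phi$ as above, let $j\ge0$ be an integer and assume*
$$p^{j+1}\ll\varepsilon\ll p^j. \tag{1.3}$$
*Then $\min\mathcal E_\varepsilon\to\min\mathcal F_j$. Moreover, for every almost optimal sequence there are a subsequence and a minimizer $T=[\![E,\theta,\tau]\!]$ of $\mathcal F_j$ such that*
$$\mathbf E\,\mathbb F(T^\varepsilon_\omega-T)\to0,\qquad \phi(\theta_\varepsilon)\mathcal H^1\llcorner E_\varepsilon\overset*\rightharpoonup\phi_j(\theta)\mathcal H^1\llcorner E. \tag{1.4}$$

For $p=\varepsilon^\sigma$, the theorem covers every $\sigma>0$ except $1,\frac12,\frac13,\dots$, with $j=\lfloor1/\sigma\rfloor$. We do not identify the limit at these thresholds.

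### 1.2. Strands and loops

The number $k\,\phi(t/(k-j))$ is the cost of $k$ parallel strands, any $k-j$ of which can carry the flow $t$. The next result shows that almost optimal networks must distribute their length and capacity in this way.

**Theorem 1.2.** *Assume (1.3), let $\phi(t)=t^\alpha$ with $0<\alpha<1$, and suppose that exactly one integer $k>j$ minimizes $k(k-j)^{-\alpha}$. Then, along the subsequence in Theorem 1.1,*
$$\psi(\theta_\varepsilon)\mathcal H^1\llcorner E_\varepsilon\overset*\rightharpoonup k\,\psi\Big(\frac\theta{k-j}\Big)\mathcal H^1\llcorner E\qquad\forall\psi\in C_c\big((0,+\infty)\big).$$

The uniqueness of $k$ fails for at most countably many $\alpha$.

For $j\ge1$ each strand is cut many times, so the strands have to be linked. Let $\mathcal N(\mu)\in\mathbb N\cup\{+\infty\}$ be the *number of loops* of $\mu=\theta\mathcal H^1\llcorner E$. By this we mean the supremum of the first Betti numbers of the finite embedded graphs, with rectifiable edges, that are contained in $\{\theta>0\}$ up to an $\mathcal H^1$-null set.

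**Theorem 1.3.** *Assume (1.3) with $j\ge1$.*

1. *If $\min\mathcal F_j<0$, every almost optimal sequence satisfies $\mathcal N(\mu_\varepsilon)\gg\lambda^{1+1/j}$.*
2. *If $\nu$ has finite support and $n_\varepsilon\gg\lambda^{1+1/j}$, there is an almost optimal sequence with $\mathcal N(\mu_\varepsilon)\le n_\varepsilon$.*

### 1.3. Beyond the staircase

If $p$ tends to zero more slowly than every power of $\varepsilon$, the price diverges. We determine it for one source and one target, rescaling the pay-off so that it can balance the cost.

**Theorem 1.4.** *Let $\phi(t)=t^\alpha$ with $0<\alpha<1$, and let $\nu=\delta_b-\delta_a$. Assume $p\to0$ and $J:=\log\varepsilon/\log p\to+\infty$, and take $h\equiv\frac H2J^{1-\alpha}$ with $H\geq0$ fixed. Then*
$$J^{\alpha-1}\min\mathcal E_\varepsilon\to\min\big\{0,\ C_\alpha|b-a|-H\big\},\qquad C_\alpha:=\alpha^{-\alpha}(1-\alpha)^{\alpha-1}.$$

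The Lagrangian model of [DMM] behaves differently. For unbounded $\phi$ and separated supports, its minimizers transport nothing as soon as $\lambda$ exceeds a constant; see Section 7.

### 1.4. Relations with results in the literature

For branched transport we refer to [Xi, MMS, BCM]. The problem with a pay-off is due to Xia and Xu [XX], and $\mathcal F_j$ is a functional of their type. The closest work is [DMM], which provides the model and the existence of minimizers for a fixed family of damages. We are not aware of earlier asymptotic results for that model.

Katifori, Szöllősi and Magnasco [KSM] found numerically that averaging over a broken link produces loops in optimal resistor networks. Brand et al. [B+] study, for networks without capacities, how the risk of disconnection decays with the number of redundant links.

Two ideas behind (1.2) are classical in discrete settings. The first is to reserve equal capacities on several disjoint paths, so that the surviving ones meet the demand; see Brightwell, Oriolo and Shepherd [BOS], where the graph and the number of failures are prescribed. The second is to build reliable connections from unreliable ones with cross-linked ladders, which goes back to Moore and Shannon [MS]. In our problem neither the graph nor the number of failures is given. We prove that a combination of these two devices is asymptotically optimal among all rectifiable networks, and we identify the level of protection that the energy selects.

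The proofs use the blow-up method of Fonseca and Müller [FM], a grid construction in the spirit of the deformation theorem [Fe], and the Peierls argument and Harris inequality from percolation [Gr].

## 2. Notations and preliminaries

We follow [DMM], and refer to [Fe] for currents and slicing.

| Symbol | Meaning |
|---|---|
| $\mathbb M(T)$, $\Vert T\Vert$, $\mathbb F(T)$ | Mass, mass measure and flat norm of $T$ |
| $[\![E,\theta,\tau]\!]$ | Rectifiable current on $E$ with multiplicity $\theta$ and orientation $\tau$ |
| $[\![\gamma]\!]$, $[\![a,b]\!]$ | Currents of a curve and of an oriented segment |
| $\mathbb M^\phi$ | $\int_E\phi(\theta)\,d\mathcal H^1$, for a rectifiable measure or current |
| $\tilde\nu\preceq\nu$ | $\tilde\nu^+\le\nu^+$ and $\tilde\nu^-\le\nu^-$ |
| $\mathbf P$, $\mathbf E$ | Probability and expectation with respect to $\omega$ |
| $r$ | The diameter $2\sqrt n\,\varepsilon$ of a cell |
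| $u\ll v$ | $u/v\to0$ |

Multiplicities are Borel functions, extended by zero. We write $\theta_\omega$ for the multiplicity of a recovery plan on $\mu=\theta\mathcal H^1\llcorner E$, and choose it so that $\theta_\omega\le\theta\,\mathbf 1_{X\setminus S_\omega}$ everywhere. Admissible costs are countably subadditive. We use two known facts.

**(A) Good decompositions** ([Sm, PS]; see [DMM, Section 3]). For every normal rectifiable $1$-current $R$ there is an acyclic rectifiable $R'$ with $\partial R'=\partial R$ and $\|R'\|\le\|R\|$. There is a finite measure $\pi$ on simple Lipschitz curves with
$$R'=\int[\![\gamma]\!]\,d\pi,\qquad\|R'\|=\int\mathcal H^1\llcorner\operatorname{Im}\gamma\,d\pi,$$
whose initial and final points have distributions $(\partial R)^-$ and $(\partial R)^+$. The multiplicity of $R'$ is $\pi(\{\gamma:y\in\operatorname{Im}\gamma\})$ at $\|R'\|$-a.e. $y$.

In particular, acyclic recovery plans have multiplicity at most $\beta$. In any competitor we can therefore make the plans acyclic and replace $\theta$ by $\min\{\theta,\beta\}$. This preserves $\mathcal N$ and the pay-off, and it strictly lowers the cost unless $\theta\le\beta$ almost everywhere.

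**(B) Compactness** ([CDMS] and [DMM, Section 3]). The rectifiable currents in $X$ with $\partial T\preceq\nu$ and $\mathbb M(T)+\mathbb M^\phi(T)\le C$ form a compact set for the flat norm. On this set, flat and weak convergence agree and $T\mapsto\int h\,d|\partial T|$ is continuous.

The pay-off is also affine on the convex set $\{\partial T\preceq\nu\}$, because the sign of $\partial T$ is prescribed. Finally, by concavity,
$$\theta\le\beta\quad\Longrightarrow\quad\theta\le\frac\beta{\phi(\beta)}\phi(\theta). \tag{2.1}$$

## 3. The lower bound

We first solve the optimization problem in a single cross-section.

**Lemma 3.1.** *The minimum in (1.2) is attained and $\phi_j$ is admissible. We have $\phi\le\phi_j\le(j+1)\phi$, and $\phi_j<\phi_{j+1}$ on $(0,+\infty)$. For every summable sequence $u_1\ge u_2\ge\dots\ge0$,*
$$\sum_{m\ge1}\phi(u_m)\ge\phi_j\Big(\sum_{m>j}u_m\Big).$$

*Proof.* For $t>0$ we have $k\phi(t/(k-j))\to+\infty$ as $k\to\infty$, since $\phi'(0)=+\infty$. Hence the minimum is attained, and $\phi_j$ is concave and strictly increasing. Subadditivity and the choice $k=j+1$ give the two bounds, and with them admissibility. If $k$ is optimal for $\phi_{j+1}(t)$, then $k-1$ gives a strictly smaller value in the definition of $\phi_j(t)$.

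Suppose $g:=\sum_{m>j}u_m>0$, and set $s_k:=(k-j)(u_k-u_{k+1})/g$ for $k>j$. These numbers are non-negative and sum to $1$. Moreover
$$u_m\ge\sum_{k\ge\max\{m,j+1\}}s_k\frac g{k-j}.$$
Using concavity and $\phi(0)=0$, and summing over $m$, we get
$$\sum_m\phi(u_m)\ge\sum_{k>j}s_k\,k\,\phi\Big(\frac g{k-j}\Big)\ge\phi_j(g).\qquad\square$$

In particular $\mathcal F_j$ has a minimizer, by [DMM, Theorem 1.1] with cost $\phi_j$ and empty damages.

Fix orthonormal coordinates $y=(y_1,y')$, an open set $Z$ and a network $\mu_\varepsilon$. For a.e. $t$, the values of $\theta_\varepsilon$ on the slice $E_\varepsilon\cap Z\cap\{y_1=t\}$ are summable. Given an integer $i\ge0$, we choose $i$ points of the slice with the largest values, or all points if there are fewer, and call them the *$i$ leading points*. Let $g_i(t)$ be the sum of the remaining values. The coarea formula and Lemma 3.1 give
$$\int_{E_\varepsilon\cap Z}\phi(\theta_\varepsilon)\,d\mathcal H^1\ge\int\phi_i(g_i(t))\,dt. \tag{3.1}$$

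**Lemma 3.2.** *Let $G\subset\mathbb R$ be a bounded set of measure at least $s>0$. With probability at least $1-\exp(-sp^i/(2r))$, there is $t\in G$ whose $i$ leading points all lie in $S_\omega$.*

*Proof.* Discard the null set where the leading points are not defined. A maximal subset of $G$ with mutual distances larger than $r$ has at least $s/(2r)$ elements. For each of them, cover the leading points by at most $i$ cells. These all fail with probability at least $p^i$. Different slices involve different cells, so the events are independent. $\square$

Since we may remove a null set from $G$, the lemma can be combined with any property that holds for a.e. $t$.

We state the lower bound for conditional means, because this will also give the concentration of the recovery plans.

**Proposition 3.3.** *Assume $\varepsilon\ll p^j$. Consider competitors with $\theta_\varepsilon\le\beta$ and events $A_\varepsilon$ with $\inf_\varepsilon\mathbf P(A_\varepsilon)>0$. Suppose that*
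$$\kappa_\varepsilon:=\phi(\theta_\varepsilon)\mathcal H^1\llcorner E_\varepsilon\overset*\rightharpoonup\kappa,\qquad\mathbf E[T^\varepsilon_\omega\mid A_\varepsilon]\rightharpoonup T,$$
*where $\kappa$ is a finite measure. Then $T=[\![E,\theta,\tau]\!]$ is rectifiable and $\kappa\ge\phi_j(\theta)\mathcal H^1\llcorner E$.*

*Proof.* The mass measures of the plans and of their conditional means are dominated by $\mu_\varepsilon$. By (2.1) and (B), their masses are uniformly bounded and $T$ is rectifiable.

**• Localization.** Let $\kappa'$ be the density of the absolutely continuous part of $\kappa$ with respect to $\mathcal H^1\llcorner E$. At $\mathcal H^1$-a.e. $x\in E$ the following hold:

- $|\nu|(\{x\})=0$;
- the blow-up of $T$ is the oriented line $\mathbb R\tau(x)$ with multiplicity $\theta(x)$;
- $\rho^{-1}\kappa(x+\rho\,\cdot)\overset*\rightharpoonup\kappa'(x)\mathcal H^1\llcorner\mathbb R\tau(x)$ as $\rho\to0$.

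Fix such a point, and choose coordinates with $x=0$ and $\tau(x)=e_1$. Let $0<\eta<\theta(x)/4$ and $Z:=(-\rho,\rho)\times\{|y'|<\rho\}$.

By rescaling two fixed smooth functions, choose $\zeta\in C_c^\infty((-\rho,\rho))$ with $\zeta\geq0$ and $\int\zeta=1$, and $\chi\in C_c^\infty(\{|y'|<\rho\})$ with $0\le\chi\le1$ and $\chi=1$ on $\{|y'|\le\rho/2\}$. Set $\varphi:=\zeta(y_1)\chi(y')\,dy_1$. For small $\rho$,
$$T(\varphi)\ge\theta(x)-\eta. \tag{3.2}$$

**• The flux is almost constant.** Let $\tau_\omega$ be the orientation of $T^\varepsilon_\omega$, and put
$$F_\omega(t):=\sum_{y_1=t}\chi(y')\,\theta_\omega(y)\operatorname{sign}(\tau_\omega(y)\cdot e_1).$$
The coarea formula gives $T_\omega^\varepsilon(\varphi)=\int\zeta F_\omega\,dt$. For $u\in C_c^\infty((-\rho,\rho))$ it also gives
$$\int u'F_\omega\,dt=\partial T^\varepsilon_\omega(u\chi)-T^\varepsilon_\omega(u\,d\chi).$$
By (2.1), the essential oscillation of $F_\omega$ on $(-\rho,\rho)$ is therefore at most
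$$|\nu|(Z)+C\rho^{-1}\kappa_\varepsilon\big(\overline Z\cap\{|y'|\ge\rho/2\}\big).$$
By the choice of $x$, this is less than $\eta$ if first $\rho$ and then $\varepsilon$ are small. Hence
$$T^\varepsilon_\omega(\varphi)\le\eta+\sum_{y\in Z,\ y_1=t}\theta_\omega(y)\qquad\text{for all }\omega\text{ and a.e. }t\in(-\rho,\rho). \tag{3.3}$$

**• Weak cross-sections are rare.** Define
$$G^i_\varepsilon:=\{t\in(-\rho,\rho):g_i(t)<\theta(x)-4\eta\}.$$
We claim that $|G^j_\varepsilon|\to0$. Otherwise, along a subsequence, Lemma 3.2 and (3.3) show that $T^\varepsilon_\omega(\varphi)\le\theta(x)-3\eta$ with probability tending to $1$. The numbers $T^\varepsilon_\omega(\varphi)$ are uniformly bounded and $\inf\mathbf P(A_\varepsilon)>0$. Thus $T(\varphi)\le\theta(x)-3\eta$, contradicting (3.2).

**• Conclusion.** For any $i$, (3.1) yields
$$|G^i_\varepsilon|\to0\quad\Longrightarrow\quad\kappa(\overline Z)\ge2\rho\,\phi_i(\theta(x)-4\eta). \tag{3.4}$$
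Take $i=j$, divide by $2\rho$, and let $\rho\to0$ and then $\eta\to0$. We obtain $\kappa'(x)\ge\phi_j(\theta(x))$. $\square$

## 4. The upper bound

We protect finitely many segments at the sharp cost. Since $\nu$ may be diffuse, this leaves a remainder of small $\phi$-mass, which we protect by a cruder construction. Set $w:=2r$.

**Lemma 4.1** (ladders). *There is $C_0=C_0(n)$ with the following property. Let $[a,b]$ be a segment of length $L$, let $\theta>0$, and let $k>j\ge0$ and $N\ge1$ be integers. Put $\ell:=L/N$ and $q:=C_0\lambda\ell$. Assume that $\ell\ge w$, that $q\le1/32$, and that the $kw$-neighbourhood of $[a,b]$ lies in $X$. Then there is a network $\mu$ with*
$$\mathbb M^\phi(\mu)\le\Big(1+\frac{2w}\ell\Big)L\,k\,\phi\Big(\frac\theta{k-j}\Big)+4k^2\ell\,\phi(\theta) \tag{4.1}$$
*such that, outside an event of probability at most*
$$4q+4N\,16^kq^{j+1}, \tag{4.2}$$
*some rectifiable current with boundary $\theta(\delta_b-\delta_a)$ satisfies (1.1).*

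*Proof.* **• The network.** Let $e:=(b-a)/L$ and let $e'\perp e$ be a unit vector. Consider the rectangular grid graph with vertices
$$a+u\ell e+vwe',\qquad u=0,\dots,N,\quad v=0,\dots,k-1.$$
Its bottom row joins $a$ to $b$. The vertices in the first $k$ and last $k$ columns have weight $k-j$, and the others have weight $1$. The capacity of an edge is $\theta/(k-j)$ times the smaller weight of its endpoints.

The rows have total length $kL$, and the columns have total length at most $2Nkw$. At most $4k^2$ edges have capacity $\theta$ instead of $\theta/(k-j)$. This proves (4.1).

**• Reduction to site percolation.** Disjoint edges are at distance at least $w>r$. So the edges that meet a given cell are pairwise adjacent, and, as the graph has no triangles, they have a common vertex. Assign each cell that meets the graph to one such vertex.

Call a vertex *closed* if a cell assigned to it fails. At most $C_0\ell/\varepsilon$ cells are assigned to each vertex. Hence vertices are closed independently, each with probability at most $q$. An edge with no closed endpoint avoids $S_\omega$.

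Reset the weights of closed vertices to zero. By Menger's theorem with vertex capacities, one of the following holds:

- there are $k-j$ simple paths from $a$ to $b$, with repetitions allowed, such that the number of paths through each vertex is at most its weight;
- some set $W$ of vertices, of total weight less than $k-j$, meets every path from $a$ to $b$.

In the first case, $\theta/(k-j)$ times the sum of the paths is the required current.

**• The Peierls estimate.** In the second case, $W$ contains a self-avoiding $*$-path, that is, a path in which diagonal steps are allowed, from the bottom row to the top row, the first column or the last column. To see this, add one column on each side and put all its vertices but the lowest in $W$. No left-right path avoids the enlarged set. By planar duality [Ke, Chapter 2], that set contains a $*$-path from bottom to top. We stop this path when it first reaches one of the three sides above.

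Let $m$ be the number of vertices of the path. If $m\ge k$, at least $m-k+j+1$ of them are closed. The probability that such a path exists is at most
$$\sum_{m\ge k}(N+1)\,8^m\,2^m\,q^{m-k+j+1}\le4N\,16^kq^{j+1}.$$
If $m<k$, the path cannot reach the top row, so it lies in the first $m$ or the last $m$ columns. All its vertices must then be closed. The probability that such a path exists is at most $\sum_{m\ge1}2m\,8^{m-1}q^m\le4q$. $\square$

**Lemma 4.2** (protection of a remainder). *Let $j\ge0$, and let $Q$ be a normal rectifiable $1$-current with compact support in the interior of $X$ and $\mathbb M^\phi(Q)<\infty$. For small $\varepsilon$ there are a network $\mu$ and normal rectifiable currents $R_\omega$ satisfying (1.1) such that, with $C=C(n,j)$,*
$$\mathbb M^\phi(\mu)\le C\,\mathbb M^\phi(Q),\qquad\mathbf E\,\mathbb M(\partial R_\omega-\partial Q)\le Cp\,\mathbb M(\partial Q)+C\frac{p^{j+1}}\varepsilon\mathbb M(Q).$$

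*Proof.* **• A periodic pattern.** In the open unit cube choose $j+1$ points, called *relays*, the first of which is the centre. Surround them by open balls whose closures are disjoint and contained in the cube. Repeat this periodically.

Whenever two cubes share a face, join each relay of one to each relay of the other by $j+1$ polygonal arcs. We choose these arcs periodically, inside the union of the two closed cubes, and pairwise disjoint except at their endpoints. This is possible because $n\ge2$.

By compactness there is $d=d(n,j)>0$ such that every set of diameter at most $d$ has two properties. It meets at most one relay ball. If it misses the balls around two given relays, it meets at most one of the $j+1$ arcs joining them. We rescale the pattern by $\delta:=r/d$, so that every cell has these properties.

**• Discretization of $Q$.** Write $Q=[\![E,\theta,\tau]\!]$, and let $\Sigma$ be the union of the faces of the grid. For almost every translation of the grid, $E$ misses the faces of codimension two and $\|Q\|(\Sigma)=|\partial Q|(\Sigma)=0$. Moreover, by slicing, each open cube $U$ satisfies
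$$\partial(Q\llcorner U)=(\partial Q)\llcorner U+\sum_{y\in E\cap\partial U}s_U(y)\delta_y,\qquad|s_U(y)|=\theta(y),$$
with $s_U=-s_V$ on the common face of adjacent cubes $U,V$. By the coarea formula and Markov's inequality, we can choose the translation so that also
$$\delta\sum_{y\in E\cap\Sigma}\phi(\theta(y))\le C\,\mathbb M^\phi(Q),\qquad\delta\sum_{y\in E\cap\Sigma}\theta(y)\le C\,\mathbb M(Q). \tag{4.3}$$
Only cubes whose closure meets $\operatorname{supp}Q$ will be used, and for small $\varepsilon$ they lie in $X$.

Let $f_{UV}=-f_{VU}$ be the sum of $s_U$ over the common face of $U$ and $V$. Then $\sum_Vf_{UV}=-\partial Q(U)$. Consequently, for any choice of points $x_U$,
$$\sum_{\{U,V\}}f_{UV}(\delta_{x_V}-\delta_{x_U})=\sum_U\partial Q(U)\,\delta_{x_U}. \tag{4.4}$$
Let $z_U$ be the centre of $U$, and define
$$Q_U:=Q\llcorner U+\sum_{y\in E\cap\partial U}s_U(y)[\![y,z_U]\!].$$
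This current is supported in $\overline U$ and has boundary $(\partial Q)\llcorner U-\partial Q(U)\delta_{z_U}$.

Let $\mu$ be the sum of the measures $\|Q_U\|$ and of all the arcs between adjacent cubes $U,V$, each with capacity $|f_{UV}|$. Subadditivity and (4.3) give $\mathbb M^\phi(\mu)\le C\,\mathbb M^\phi(Q)$.

**• The currents $R_\omega$.** A cube is *intact* if its closure misses $S_\omega$. An adjacent pair $\{U,V\}$ is *good* if at most $j$ failed cells meet $\overline U\cup\overline V$. Since $\delta/\varepsilon$ depends only on $n$ and $j$, these properties fail with probability at most $Cp$ and $Cp^{j+1}$, respectively.

Let $x_U$ be the first relay of $U$ whose ball misses $S_\omega$, or $z_U$ if there is none. If $U$ is intact, then $x_U=z_U$. If $\{U,V\}$ is good, both cubes have such a relay, and one of the $j+1$ arcs from $x_U$ to $x_V$ misses $S_\omega$. Call it $\gamma_{UV}$. Then
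$$R_\omega:=\sum_{\{U,V\}\text{ good}}f_{UV}[\![\gamma_{UV}]\!]+\sum_{U\text{ intact}}Q_U$$
satisfies (1.1). By (4.4),
$$\mathbb M(\partial R_\omega-\partial Q)\le2\sum_{\{U,V\}\text{ not good}}|f_{UV}|+2\sum_{U\text{ not intact}}|\partial Q|(U).$$
We conclude by taking expectations and using (4.3). $\square$

These currents may violate the boundary constraint. The next lemma restores it.

**Lemma 4.3.** *Let $R$ be a normal rectifiable $1$-current and $\tilde\nu$ a finite signed measure. There is a rectifiable current $\tilde R$ with*
$$\|\tilde R\|\le\|R\|,\qquad\partial\tilde R\preceq\tilde\nu,\qquad\mathbb M(\partial\tilde R-\tilde\nu)\le3\,\mathbb M(\partial R-\tilde\nu).$$

*Proof.* Take $\pi$ from (A). Let $f^\pm\in[0,1]$ be the density of $(\partial R)^\pm\wedge\tilde\nu^\pm$ with respect to $(\partial R)^\pm$. Define $\tilde\pi$ by multiplying $\pi$ by $f^-$ at the initial point and by $f^+$ at the final point of each curve. Then $\tilde R:=\int[\![\gamma]\!]\,d\tilde\pi$ has the first two properties. The mass of $\pi-\tilde\pi$ is at most
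$$\int(1-f^-)\,d(\partial R)^-+\int(1-f^+)\,d(\partial R)^+\le\mathbb M(\partial R-\tilde\nu).$$
Hence $\mathbb M(\partial\tilde R-\partial R)\le2\,\mathbb M(\partial R-\tilde\nu)$. $\square$

**Proposition 4.4.** *If $p^{j+1}\ll\varepsilon$, then $\limsup\min\mathcal E_\varepsilon\le\min\mathcal F_j$.*

*Proof.* Let $T$ minimize $\mathcal F_j$, and fix $\eta>0$. The projection onto $K$ is $1$-Lipschitz and fixes $\partial T$. By the area formula and subadditivity it does not increase $\mathbb M^{\phi_j}$, so we may assume $\operatorname{supp}T\subseteq K$. Fix a compact convex neighbourhood $K'$ of $K$ in the interior of $X$.

**• Segments and remainder.** Write $T=\sum_mu_m[\![\Gamma_m]\!]$, where the $\Gamma_m\subset K'$ are embedded $C^1$ arcs and the functions $u_m\in L^1(\Gamma_m)$ are non-zero on disjoint sets. Choose step functions $v_m$ on $\Gamma_m$, all but finitely many zero, with
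$$\sum_m\int_{\Gamma_m}\phi_j(|u_m-v_m|)\,d\mathcal H^1\le\eta.$$
This is possible by $L^1$ approximation and Jensen's inequality, since $\mathbb M^{\phi_j}(T)<\infty$.

Let $Q:=T-\sum_mv_m[\![\Gamma_m]\!]$. This current is normal and $\mathbb M^\phi(Q)\le\eta$. Replace each subarc on which $v_m$ is a non-zero constant by its chord. We obtain finitely many segments $[a_i,b_i]\subset K'$ and numbers $\theta_i>0$ with
$$\partial T=\partial Q+\sum_i\theta_i(\delta_{b_i}-\delta_{a_i}),\qquad\sum_i\phi_j(\theta_i)|b_i-a_i|\le\mathbb M^{\phi_j}(T)+\eta. \tag{4.5}$$

**• Assembly.** Choose $\ell=\ell(\varepsilon)$ with
$$\varepsilon\ll\ell\ll1,\qquad\lambda^{j+1}\ell^j\to0. \tag{4.6}$$
This is possible because $\lambda^{j+1}\ell^j=(\ell/\varepsilon)^jp^{j+1}/\varepsilon$. It implies $\lambda\ell\to0$.

Apply Lemma 4.1 to each segment, with $N=\lceil|b_i-a_i|/\ell\rceil$ and with $k$ optimal for $\phi_j(\theta_i)$. The probabilities (4.2) tend to zero. On the exceptional event of a ladder, we use the zero current on it. Apply Lemma 4.2 to $Q$.

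Adding all the networks and all the currents, we obtain $\mu_\varepsilon$ and $R^\varepsilon_\omega$ satisfying (1.1), with
$$\limsup\mathbb M^\phi(\mu_\varepsilon)\le\mathbb M^{\phi_j}(T)+C\eta,\qquad\mathbf E\,\mathbb M(\partial R^\varepsilon_\omega-\partial T)\to0.$$
Lemma 4.3 with $\tilde\nu=\partial T$ turns the $R^\varepsilon_\omega$ into recovery plans whose expected pay-off tends to $\int h\,d|\partial T|$. Since $\eta$ is arbitrary, the proof is complete. $\square$

## 5. Convergence of minima and minimizers

*Proof of Theorem 1.1.* **• Energies and mean plans.** Take an almost optimal sequence, for instance a sequence of minimizers. The null competitor has zero energy and the pay-off is bounded, so $\mathbb M^\phi(\mu_\varepsilon)$ is bounded. By (2.1) and (B), every subsequence has a further subsequence along which $\kappa_\varepsilon\overset*\rightharpoonup\kappa$ and $\mathbf E\,T^\varepsilon_\omega\rightharpoonup T=[\![E,\theta,\tau]\!]$, with $\partial T\preceq\nu$.

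The pay-off is affine and continuous. Along this subsequence, Propositions 4.4 and 3.3 therefore give
$$\min\mathcal F_j\ge\lim\min\mathcal E_\varepsilon=\kappa(X)-\int h\,d|\partial T|\ge\mathcal F_j(T)\ge\min\mathcal F_j.$$
Thus the minima converge, $T$ is a minimizer, and
$$\kappa=\phi_j(\theta)\mathcal H^1\llcorner E. \tag{5.1}$$

**• Concentration.** Fix a test form $\varphi$ and $\eta>0$, and let $A_\varepsilon:=\{T^\varepsilon_\omega(\varphi)>T(\varphi)+\eta\}$. Suppose that $\mathbf P(A_\varepsilon)\to s>0$ along a subsequence. Then $s<1$, because the masses are bounded and the means converge to $T$.

After a further extraction, the conditional means on $A_\varepsilon$ and on its complement converge to currents $T'$ and $T''$, with $T=sT'+(1-s)T''$. Proposition 3.3, (5.1) and the strict monotonicity of $\phi_j$ give $\|T'\|\le\|T\|$ and $\|T''\|\le\|T\|$.

So the unit vector $\tau$ is, $\|T\|$-a.e., a convex combination of the densities of $T'$ and $T''$ with respect to $\|T\|$, and both have norm at most one. It follows that $T'=T''=T$, which contradicts $T'(\varphi)\ge T(\varphi)+\eta$.

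Hence $T^\varepsilon_\omega(\varphi)\to T(\varphi)$ in probability for every $\varphi$. All the plans lie in a compact set as in (B). On that set, each flat neighbourhood of $T$ contains a weak neighbourhood defined by finitely many forms. Thus $\mathbb F(T^\varepsilon_\omega-T)\to0$ in probability, and also in expectation, since it is bounded. $\square$

*Proof of Theorem 1.4.* Put $L:=|b-a|$ and choose coordinates with $a=0$ and $b=Le_1$. Fix $\eta\in(0,1)$. For $i\geq1$, the minimum of $x(x-i)^{-\alpha}$ over real $x>i$ is $C_\alpha i^{1-\alpha}$, attained at $x=i/(1-\alpha)$. In particular $\phi_i(t)\ge C_\alpha i^{1-\alpha}t^\alpha$.

**• Lower bound.** For a minimizer, write $\partial T^\varepsilon_\omega=m_\omega(\delta_b-\delta_a)$ with $m_\omega\in[0,1]$. Pass to a subsequence with $\mathbf E\,m_\omega\to m$. By slicing, $m_\omega\le\sum_{y_1=t}\theta_\omega(y)$ for a.e. $t\in(0,L)$.

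Take $Z=\mathbb R^n$ and $i:=\lfloor(1-\eta)J\rfloor$, so that $p^i/\varepsilon\ge\varepsilon^{-\eta}$. The measure of $\{t\in(0,L):g_i(t)<m-\eta\}$ tends to zero. Indeed, otherwise Lemma 3.2 would give $m_\omega<m-\eta$ with probability tending to $1$ along a subsequence. Using (3.1) and letting $\eta\to0$, we find
$$\liminf J^{\alpha-1}\min\mathcal E_\varepsilon\ge C_\alpha Lm^\alpha-Hm\ge\min\{0,C_\alpha L-H\}.$$

**• Upper bound.** Apply Lemma 4.1 with
$$\theta=1,\qquad j=\lceil(1+\eta)J\rceil,\qquad k=\lceil j/(1-\alpha)\rceil,\qquad N=\lfloor\eta L/w\rfloor.$$
Then $w/\ell\le\eta$, $\ell=O(\varepsilon)$ and $q=O(p)$. Since $p\to0$, we have $J=o(|\log\varepsilon|)$. Hence $k^2\ell\to0$, and the lemma applies for small $\varepsilon$. For some $C$ independent of $\varepsilon$,
$$N\,16^kq^{j+1}\le C^J\varepsilon^{-1}p^{(1+\eta)J}=C^J\varepsilon^\eta\to0.$$
So the whole mass is delivered with probability tending to $1$, and on the remaining event we use the zero plan. By (4.1), the cost is at most
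$$\big((1+2\eta)(1+\eta)^{1-\alpha}C_\alpha L+o(1)\big)J^{1-\alpha}.$$
We conclude by letting $\eta\to0$ and comparing also with the null competitor. $\square$

## 6. Structure of almost optimal networks

To obtain the number of strands, we apply the lower bound to perturbations of the cost.

*Proof of Theorem 1.2.* For each $c>0$, the lengths $\mathcal H^1(\{\theta_\varepsilon\ge c\})$ are uniformly bounded. By uniform approximation we may therefore take $\psi\in C^2_c((0,+\infty))$. Let $\xi$ be any weak-$*$ limit point of $\psi(\theta_\varepsilon)\mathcal H^1\llcorner E_\varepsilon$.

For small $|s|$ the cost $\phi^s:=\phi+s\psi$ is admissible, and $|\phi^s-\phi|\le C|s|\phi$. The value $k(k-j)^{-\alpha}$ is smaller, by a fixed factor, than the value at every other integer. Hence for small $|s|$ the same $k$ is optimal in $(\phi^s)_j(t)$ for every $t$, and
$$(\phi^s)_j(t)=\phi_j(t)+s\,k\,\psi\big(t/(k-j)\big).$$
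Proposition 3.3 does not require minimality, so it applies with the cost $\phi^s$. Together with (5.1), it gives
$$\kappa+s\xi\ge\kappa+s\,k\,\psi\big(\theta/(k-j)\big)\mathcal H^1\llcorner E.$$
As $s$ can have either sign, this identifies $\xi$. $\square$

A network with few loops has long edges without junctions. We show that these force it to protect against one more failure per cross-section.

*Proof of Theorem 1.3(1).* Suppose that $\mathcal N(\mu_\varepsilon)\le C\lambda^{1+1/j}$ along a subsequence. By (A), we may assume that the plans are acyclic, with good decompositions $\pi_\omega$. Extract a subsequence as in Theorem 1.1. Since $\min\mathcal F_j<0$, the limit $T$ is not zero.

We use the notation of the proof of Proposition 3.3, at a point $x=0$ of $E$ chosen as there. Put $\eta':=\eta/(2j+2)$, and take $\rho$ so small that also $|\nu|(B_{3\rho})\le\eta'$. We shall prove that
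$$|G^{j+1}_\varepsilon|\to0. \tag{6.1}$$
By (3.4), this gives $\kappa\ge\phi_{j+1}(\theta)\mathcal H^1\llcorner E$, contradicting (5.1) and Lemma 3.1. The constants below may depend on $\rho$ and $\eta$, but not on $\varepsilon$.

**• Finitely many entrances.** By the coarea formula, the radii $R\in(2\rho,3\rho)$ with
$$\sum_{y\in\partial B_R}\phi(\theta_\varepsilon(y))\le C$$
form a set of positive measure. Since $\phi'(0)=+\infty$, there is $\vartheta>0$, independent of $\varepsilon$, such that for these radii the set $Y:=\partial B_R\cap\{\theta_\varepsilon\ge\vartheta\}$ satisfies
$$\#Y\le C,\qquad\sum_{y\in\partial B_R\setminus Y}\theta_\varepsilon(y)\le\eta'.$$
By (A) and the coarea formula, for a.e. $R$ and all $\omega$,
$$\int\#\big(\operatorname{Im}\gamma\cap(\partial B_R\setminus Y)\big)\,d\pi_\omega=\sum_{y\in\partial B_R\setminus Y}\theta_\omega(y).$$
Fix a radius with all these properties, and note that $Z\subset B_R$. Call a curve *exceptional* if it has an endpoint in $\overline{B_R}$ or meets $\partial B_R\setminus Y$. The exceptional curves have $\pi_\omega$-measure at most $2\eta'$.

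**• A finite graph.** Let $\Gamma$ be the family of simple rectifiable arcs with both endpoints in $Y$ that lie in $\{\theta_\varepsilon>0\}$ up to a null set. We claim that the union $\mathcal G$ of $Y$ and of these arcs is a finite graph with at most $C\lambda^{1+1/j}$ vertices.

Start from the graph with vertex set $Y$ and no edges. If an arc of $\Gamma$ is not contained in the current graph, add the closure of one component of its part outside the graph. This is a new edge with both endpoints on the graph. The operation creates at most two vertices, and it increases the number of edges minus the number of vertices by one.

After $m$ steps the first Betti number is at least $m-\#Y$. So the process stops after at most $\mathcal N(\mu_\varepsilon)+\#Y$ steps. Since $\lambda\to\infty$, the claim follows.

Consider a non-exceptional curve that lies in $\{\theta_\varepsilon>0\}$ up to a null set and avoids $S_\omega$. The last two properties hold for $\pi_\omega$-a.e. curve. Each of its excursions in $B_R$ belongs to $\Gamma$, and is therefore a union of whole edges of $\mathcal G$. By (A), for $\mathcal H^1$-a.e. $y\in Z$ and every $\omega$,
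$$\theta_\omega(y)\le2\eta'\quad\text{if }y\notin\mathcal G,\text{ or if }y\text{ is interior to an edge that meets }S_\omega. \tag{6.2}$$

**• Cutting $j+1$ edges.** Suppose that $|G^{j+1}_\varepsilon|\ge s>0$ along a subsequence. Set $\ell:=c\lambda^{-1-1/j}$. We take $c>0$ so small that the numbers within distance $\ell$ of the first coordinate of a vertex of $\mathcal G$ form a set of measure at most $s/2$. By (1.3),
$$\ell/\varepsilon=c\,(\varepsilon/p^{j+1})^{1/j}\to\infty,\qquad\lambda\ell\to0.$$
Outside that set, choose $t_1,\dots,t_M\in G^{j+1}_\varepsilon$ with mutual distances larger than $3\ell$ and $M\ge s/(12\ell)$. We can require that (3.3) and (6.2) hold on the corresponding slices.

Let $y\in\mathcal G$ be one of the $j+1$ leading points at $t_m$. The edge through $y$ contains a subarc in the slab $\{|y_1-t_m|\le\ell\}$ whose projection on the first axis has length at least $\ell$. This subarc meets at least $\ell/r$ cells. Hence it meets $S_\omega$ with probability at least $1-e^{-p\ell/r}\ge c_1\lambda\ell$.

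These events are increasing in the set of failed cells. The Harris inequality [Gr, Section 2.2] states that increasing events are positively correlated under a product measure. So they occur for all such $y$ at $t_m$ with probability at least $(c_1\lambda\ell)^{j+1}$. When they do, (3.2), (3.3) and (6.2) give
$$T^\varepsilon_\omega(\varphi)\le\eta+g_{j+1}(t_m)+2(j+1)\eta'\le\theta(x)-2\eta\le T(\varphi)-\eta.$$
Since $\ell>r$, no cell meets two of the slabs, and the events for different $m$ are independent. Therefore
$$\mathbf P\big(T^\varepsilon_\omega(\varphi)\le T(\varphi)-\eta\big)\ge1-\exp\big(-M(c_1\lambda\ell)^{j+1}\big).$$
The right-hand side is bounded away from zero, because $\lambda^{j+1}\ell^j=c^j$. This contradicts (1.4) and proves (6.1). $\square$

*Proof of Theorem 1.3(2).* We modify the proof of Proposition 4.4. Now $\partial Q$ has finite support. Discretize $Q$ as in Lemma 4.2, but with a small side $\delta$ independent of $\varepsilon$. By (4.4), the finite sum of segments
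$$\sum_{\{U,V\}}f_{UV}[\![z_U,z_V]\!]+\sum_U\sum_{y\in U}\partial Q(\{y\})[\![z_U,y]\!]$$
has boundary $\partial Q$. By (4.3), the $\phi_j$-masses of these segments add up to at most $C(n,j)\eta$ if $\delta$ is small. So we may assume that (4.5) holds with $Q=0$ and with $C\eta$ in place of $\eta$. The network then consists of a fixed number of ladders.

Since $\varepsilon\ll\lambda^{-1-1/j}$, we can choose $\ell$ with
$$\max\{\varepsilon,1/n_\varepsilon\}\ll\ell\ll\lambda^{-1-1/j}.$$
This choice satisfies (4.6). The ladders have $O(1)$ rows and $O(1/\ell)$ columns in total. Each column has length $o(\ell)$, so it meets at most one column of any other ladder. The union of the ladders is therefore a graph with $O(1/\ell)$ edges, and $\mathcal N(\mu_\varepsilon)\le n_\varepsilon$ for small $\varepsilon$.

A diagonal argument as $\eta\to0$, followed by the normalization after (A), gives an almost optimal sequence. $\square$

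## 7. Comparison between the models

### 7.1. Collapse of the Lagrangian model

In the Lagrangian model of [DMM], the network is a traffic plan $P$, which is a finite measure on Lipschitz curves. The recovery plans are submeasures $P_\omega\le P$. With $|x|_P:=P(\{\gamma:x\in\operatorname{Im}\gamma\})$, the energy for our damages is
$$\iint\frac{\phi(|\gamma(t)|_P)}{|\gamma(t)|_P}|\dot\gamma(t)|\,dt\,dP-\mathbf E\int_{\{\operatorname{Im}\gamma\cap S_\omega=\emptyset\}}\big(h(\gamma(0))+h(\gamma(\infty))\big)\,dP_\omega,$$
where $\phi(0)/0:=+\infty$.

We require the distributions of the initial and final points of $P_\omega$ to be bounded by $\nu^-$ and $\nu^+$, respectively. The constraint in [DMM] is written for their difference. We impose the two bounds separately, since otherwise constant curves could earn an arbitrarily large pay-off at no cost.

**Proposition 7.1.** *Assume that $D:=\operatorname{dist}(\operatorname{supp}\nu^-,\operatorname{supp}\nu^+)\in(0,+\infty)$ and that $\phi$ is unbounded. There is $\lambda_0=\lambda_0(n,\nu,\phi,h)$ such that, for $\lambda\ge\lambda_0$, the minimum of the Lagrangian energy is $0$ and every minimizer has $P_\omega=0$ for all $\omega$.*

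*Proof.* Let $M$ be the $P$-measure of the curves from $\operatorname{supp}\nu^-$ to $\operatorname{supp}\nu^+$. If $M=0$, all the $P_\omega$ vanish and the energy is non-negative. It suffices to show that the energy is positive when $M>0$.

For $0<s<D$, let $M_s\ge M$ be the measure of the curves that meet $\{\operatorname{dist}(\cdot,\operatorname{supp}\nu^-)=s\}$. On this level set, $|x|_P\le M_s$. Since $\phi(t)/t$ is non-increasing, the area formula along each curve bounds the cost from below by
$$\int_0^DM_s\,\frac{\phi(M_s)}{M_s}\,ds\ge D\phi(M).$$
A curve joining the two supports meets at least $D/r$ cells. It therefore avoids $S_\omega$ with probability at most $e^{-c\lambda}$, where $c=D/(2\sqrt n)$. Hence the energy is at least
$$D\phi(M)-2\|h\|_\infty\min\{\nu^-(X),\,Me^{-c\lambda}\}.$$
Choose $M_0$ with $D\phi(M_0)>2\|h\|_\infty\nu^-(X)$. The expression is positive for $M\ge M_0$. For $0<M\le M_0$ we have $\phi(M)\ge M\phi(M_0)/M_0$, so it is positive once $\lambda$ is large. $\square$

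An Eulerian recovery plan can choose a new strand at each column of a ladder, and all these choices share the same capacity. A Lagrangian network reserves capacity separately for each complete route, and each route survives with exponentially small probability.

### 7.2. The square root cost

**Example 7.2.** Let $\phi(t)=\sqrt t$ and $p=\varepsilon^\sigma$, with $\frac1{j+1}<\sigma<\frac1j$ and $j\ge1$. We have
$$\frac k{\sqrt{k-j}}=\sqrt{k-j}+\frac j{\sqrt{k-j}}\ge2\sqrt j,$$
with equality only for $k=2j$. Thus $\phi_j=2\sqrt j\,\phi$. The first steps of the staircase are as follows.

| Range of $\sigma$ | Cost factor | Strands | Capacity of a strand | Loop threshold $\lambda^{1+1/j}$ |
|---|---|---|---|---|
| $(\frac12,1)$ | $2$ | $2$ | $\theta$ | $\varepsilon^{-2(1-\sigma)}$ |
| $(\frac13,\frac12)$ | $2\sqrt2$ | $4$ | $\theta/2$ | $\varepsilon^{-3(1-\sigma)/2}$ |
| $(\frac14,\frac13)$ | $2\sqrt3$ | $6$ | $\theta/3$ | $\varepsilon^{-4(1-\sigma)/3}$ |

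Take $\nu=\delta_b-\delta_a$ and a constant $h>\sqrt j\,|b-a|$. The Eulerian minimum converges to $2\sqrt j\,|b-a|-2h<0$, whereas the Lagrangian minimum is $0$ for all small $\varepsilon$.

The number of loops needed for almost optimality is not monotone in the failure probability. As $\sigma$ decreases through $\frac12$, the exponent of $1/\varepsilon$ in the threshold drops from $1$ to $\frac34$, because the network acquires more strands and can link them less often.
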